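\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}

\begin{document}

\title[A Simple Proof of the Inversion Paradox]{A Simple Proof of the Inversion Paradox for Natural, Condorcet-Reducible Ranking Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A ranking method suffers from the inversion paradox if deleting the last ranked player of some tournament reverses the order of all the others. Ch\`eze and Fieux proved that this happens for every method which is natural, is reducible by Condorcet tournaments, and has the long tournament property. We give a simpler proof, which has no asymptotic step and uses only the first two hypotheses. For each number $n\geq 3$ of players, we write down one tournament which, both before and after the deletion, is a perfect tournament plus Condorcet tournaments. Under the same two hypotheses, the construction yields any prescribed strict order on the remaining players. It uses $n^2-n+1$ perfect tournaments, and no smaller union of perfect tournaments on $n$ players gives an inversion for all these methods.
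\end{abstract}

\maketitle

\section{Introduction.}

At the end of a competition, a ranking method turns the results of the matches into an order on the players, say $P_1\succ P_2\succ\cdots\succ P_n$. Suppose that $P_n$ is then disqualified and that the method is applied to the matches that are left. If the new ranking is $P_{n-1}\succ\cdots\succ P_2\succ P_1$, we speak of an inversion paradox.

In voting theory, Fishburn \cite{Fishburn} showed that removing a candidate can invert the order given by a monotone scoring rule. Saari \cite{Saari99,Saari00} traced the changes in the Borda ranking after such a removal to the cyclic, or Condorcet, components of the profile. Kondratev, Ianovski and Nesterov \cite{Kondratev} studied the removal of a unanimous winner or loser, with examples from sport.

The work closest to ours is that of Ch\`eze and Fieux. Their main result \cite[Theorem~16]{CF} says that the paradox is unavoidable for a method which is \emph{natural}, is \emph{reducible by Condorcet tournaments}, and has the \emph{long tournament property}. Their proof, the only earlier one that we know, starts from a perfect tournament and adds $k$ copies of a Condorcet tournament. After the deletion, each copy leaves behind one extra perfect tournament in the reverse order. The initial perfect tournament is still there, and it must be outweighed. This requires taking $k$ large, depending on the method, and applying the third hypothesis.

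Here we cancel the initial perfect tournament instead: we choose the extra perfect tournaments so that they complete it to a Condorcet tournament. The parameter $k$, the asymptotic step and the third hypothesis all disappear, and the rankings before and after the deletion are read off in the same way. Thus every natural method which is reducible by Condorcet tournaments suffers from the paradox, for every $n\geq3$ (Theorem~\ref{thm:main}).

The plan of adding Condorcet tournaments to a perfect one comes from \cite{CF}. So does the description of a Condorcet tournament after a deletion \cite[Lemma~15]{CF}, which we reprove in two sentences. Balancing a profile by permuted copies of itself is an old device in voting theory, see for example \cite{Young}. Our contribution is to use this device in place of the long tournament property.

The whole proof is in Section~\ref{sec:proof}. We then recover the paradox for the Borda, Massey and Colley methods, and we discuss the size of the construction in Section~\ref{sec:size}.

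\subsection{Notations and definitions.}
We work in the setting of \cite{CF}.

\begin{definition}
A \emph{match} records two players and their scores. A \emph{tournament} is a finite collection of matches, counted with multiplicity and without regard to order. The union of tournaments is written $+$, and $k\cT$ stands for $k$ copies of $\cT$. A \emph{ranking method} $f$ assigns to each tournament $\cT$ a weak order $f(\cT)$ on its players.
\end{definition}

We write strict orders as words, with the best player first. Thus $P_2P_3P_1$ means $P_2\succ P_3\succ P_1$, and $uz$ is the order $u$ followed by a new player $z$ in last place. A \emph{rotation} of a word is obtained by moving an initial segment to the end. An order on $m$ players has $m$ rotations, one beginning with each player.

\begin{definition}
Let $u$ be a strict order. In the \emph{perfect tournament} $\cT_u$, any two players meet once, and the one who comes first in $u$ wins $1-0$. The \emph{Condorcet tournament} of $u$ is
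$$\cC_u=\sum_{v\text{ rotation of }u}\cT_v.$$
In particular, $\cC_v=\cC_u$ whenever $v$ is a rotation of $u$.
\end{definition}

A \emph{union of perfect tournaments} is always nonempty, and its terms have the same players. Terms may be repeated, as they are in the proof of \cite[Theorem~16]{CF}.

\section{Inversion by cancellation.}

\subsection{The main result.}\label{sec:proof}

\begin{definition}
A ranking method $f$ is \emph{natural} if $f(\cT_u)=u$ for every strict order $u$. It is \emph{reducible by Condorcet tournaments} if $f(\cT+k\cC)=f(\cT)$ for every union $\cT$ of perfect tournaments, every Condorcet tournament $\cC$ on the same players, and every $k\in\mathbb N$.
\end{definition}

If $f$ has both properties, then removing Condorcet tournaments one at a time gives
\begin{equation}\label{eq:read}
f(\cT_u+\text{Condorcet tournaments on the players of }u)=u.
\end{equation}

We denote by $z$ the player to be deleted, and by $\cT'$ the tournament $\cT$ without the matches of $z$.

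\begin{definition}
A tournament $\cT$ \emph{gives an inversion} for $f$ if $f(\cT)$ is a strict order $az$ and $f(\cT')$ is the reverse of $a$. If such a tournament exists, $f$ \emph{suffers from the inversion paradox}.
\end{definition}

With two players there is nothing to reverse, so we consider $n\geq3$ players.

\begin{lemma}\label{lem:delete}
For every strict order $u$ on the players other than $z$, we have $(\cC_{uz})'=\cT_u+\cC_u$.
\end{lemma}

\begin{proof}
Erasing $z$ from the rotation of $uz$ that begins with $z$ gives $u$. Erasing $z$ from the rotation that begins with another player gives the rotation of $u$ that begins with that player.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\geq3$, let $z=P_n$, and let $a$ and $b$ be strict orders on $P_1,\ldots,P_{n-1}$. There is a tournament $\cX$ such that
$$f(\cX)=az\qquad\text{and}\qquad f(\cX')=b$$
for every natural ranking method $f$ which is reducible by Condorcet tournaments. In particular, taking for $b$ the reverse of $a$, every such method suffers from the inversion paradox.
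\end{theorem}

\begin{proof}
Let $a_1=a,a_2,\ldots,a_{n-1}$ be the rotations of $a$, and set
$$\cX=\cT_{az}+\cC_{a_2z}+\cdots+\cC_{a_{n-1}z}+\cC_{bz}.$$
By Lemma~\ref{lem:delete},
$$\cX'=\underbrace{\cT_{a_1}+\cT_{a_2}+\cdots+\cT_{a_{n-1}}}_{=\;\cC_a}+(n-2)\,\cC_a+\cT_b+\cC_b.$$
Hence \eqref{eq:read} gives $f(\cX)=az$ and $f(\cX')=b$.
\end{proof}

This proves \cite[Theorem~16]{CF}, which has the same two hypotheses and one more.

\begin{example}
Take $n=4$, write $i$ for $P_i$, and let $a=123$ and $b=321$. The perfect tournaments in $\cX$ are on the left, and those in $\cX'$ are on the right. Each box is a Condorcet tournament.
$$
\renewcommand{\arraystretch}{1.25}
\begin{array}{|cccc|}
\multicolumn{1}{c}{\mathbf{1234}}&\multicolumn{3}{c}{}\\ \hline
2314&3142&1423&4231\\ \hline
3124&1243&2431&4312\\ \hline
3214&2143&1432&4321\\ \hline
\end{array}
\qquad\longrightarrow\qquad
\begin{array}{|c|ccc|}
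\cline{1-1}
123&\multicolumn{3}{c}{}\\ \cline{2-4}
231&312&123&231\\ \cline{2-4}
312&123&231&312\\ \hline
\multicolumn{1}{c|}{\mathbf{321}}&213&132&321\\ \cline{2-4}
\end{array}
$$
On each side, the ranking is the only order outside the boxes.
\end{example}

\subsection{Application to the Borda, Massey and Colley methods.}\label{sec:appl}
Let $\cT$ be a union of $t$ perfect tournaments on $m\geq2$ players, and let $w_i$ be the number of wins of $P_i$. The vector $\mathbf p$ of wins minus losses has entries $p_i=2w_i-t(m-1)$, whose sum is zero. Put $\mathbf e=(1,\ldots,1)^T$ and $M=t(mI-\mathbf e\mathbf e^T)$. On such a tournament, the three methods rank the players by decreasing rating, where the ratings are as follows (see \cite[Section~1]{CF}):
\begin{itemize}
\item[-] for Borda, the numbers $w_i$;
\item[-] for Massey, the solution of $M\mathbf r=\mathbf p$ whose entries sum to zero;
\item[-] for Colley, the solution of $(M+2I)\mathbf r=\mathbf e+\mathbf p/2$.
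\end{itemize}
The next result is due to Ch\`eze and Fieux. We follow their computations, but we no longer need to study the ratings on long tournaments.

\begin{corollary}
For every $n\geq 3$, the Borda, Massey and Colley methods suffer from the inversion paradox with $n$ players.
\end{corollary}

\begin{proof}
In $\cT_u$ the players have $m-1,m-2,\ldots,0$ wins, in the order $u$, so the Borda method is natural. In $\cC_u$ each player takes each position once, so all have the same number of wins, and the Borda method is reducible by Condorcet tournaments. Since $M\mathbf e=0$ and $M\mathbf p=tm\,\mathbf p$, the Massey and Colley ratings are
$$\frac{\mathbf p}{tm}\qquad\text{and}\qquad\frac{\mathbf e}{2}+\frac{\mathbf p}{2(tm+2)}.$$
The three methods therefore agree on unions of perfect tournaments, and Theorem~\ref{thm:main} applies to each of them.
\end{proof}

\section{Inversion with few perfect tournaments.}\label{sec:size}

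The tournament $\cX$ is a union of $1+n(n-1)$ perfect tournaments. Particular methods admit smaller examples \cite{CF}. We show that this number cannot be lowered in the general statement, even if the third hypothesis of Ch\`eze and Fieux is restored.

\begin{definition}
A method $f$ has the \emph{long tournament property} if, whenever $\cT_1$ and $\cT_2$ are unions of perfect tournaments on the same players and $f(\cT_2)$ is strict, we have $f(\cT_1+k\cT_2)=f(\cT_2)$ for all sufficiently large $k$.
\end{definition}

\subsection{A lower bound.}
For a union $\cT$ of $t$ perfect tournaments on $m\geq2$ players, let $d(\cT)=\max_i w_i-\min_i w_i$. The integer $t$ is determined by $\cT$, since any two players meet $t$ times. By Section~\ref{sec:appl}, adding a Condorcet tournament preserves the Borda ranking and $d(\cT)$. It also preserves the residue of $t$ modulo $m$.

\begin{proposition}\label{prop:lower}
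There is a natural ranking method $g$, reducible by Condorcet tournaments and with the long tournament property, such that for every $n\geq3$, no union of fewer than $n^2-n+1$ perfect tournaments on $n$ players gives an inversion for $g$.
\end{proposition}

\begin{proof}
Let $g(\cT)$ be the Borda ranking if $\cT$ is a union of $t$ perfect tournaments on $m\geq2$ players with
\begin{equation}\label{eq:cond}
t\equiv1\pmod m\qquad\text{or}\qquad d(\cT)>m^3.
\end{equation}
In all other cases, let $g$ tie all the players. This method is natural, and it is reducible by Condorcet tournaments by the observations above. If $g(\cT_2)$ is strict, then it is the Borda ranking, and the numbers of wins in $\cT_2$ are distinct. For large $k$, the numbers of wins in $\cT_1+k\cT_2$ are in the same strict order and $d(\cT_1+k\cT_2)>m^3$. So $g$ has the long tournament property.

Suppose that a union $\cT$ of $t\leq n(n-1)$ perfect tournaments on $n$ players gives an inversion. Both rankings are strict, so \eqref{eq:cond} holds for $\cT$ with $m=n$ and for $\cT'$ with $m=n-1$. In both cases,
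$$d\leq t(m-1)\leq(m+1)m(m-1)<m^3.$$
Hence $t-1$ is divisible by $n$ and by $n-1$, which forces $t=1$. But then $\cT$ is perfect, and the deletion leaves the order of the other $n-1\geq2$ players unchanged. This is a contradiction.
\end{proof}

\subsection{Two remarks on the hypotheses.}

\begin{remark}
The long tournament property does not follow from the other two hypotheses. Define $h$ in the same way as $g$, with \eqref{eq:cond} replaced by
$$t\equiv1\pmod m\qquad\text{and}\qquad d(\cT)=m-1.$$
Then $h$ is natural and reducible by Condorcet tournaments, but it ties all the players in $\cT_u+k\cT_u$ for every $k\geq1$.

This method also shows why a new tournament was needed. The proof in \cite{CF} uses $\cT_{az}+k\cC_{bz}$, where $b$ is the reverse of $a$. After the deletion we have $m=n-1$, $t=1+kn$ and $d=|k-1|(m-1)$. For $k\geq1$, a strict ranking under $h$ thus requires $k=2$ and $n-1\mid 2$. The case $k=0$ gives no inversion either. So, for $n\geq4$, none of these tournaments gives an inversion for $h$.
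\end{remark}

\begin{remark}
Neither hypothesis of Theorem~\ref{thm:main} can be omitted. The method which always ties all the players is reducible by Condorcet tournaments. The method which returns $u$ on $\cT_u$, and ties all the players on any other tournament, is natural. Neither admits an inversion with $n\geq3$ players.
\end{remark}

\section{Conclusion.}
The inversion comes from two ways of grouping the same perfect tournaments into Condorcet tournaments, one before the deletion and one after it. Each grouping leaves out a single perfect tournament, and a natural method which ignores Condorcet tournaments must follow that one.

Ch\`eze and Fieux close their article by asking which property a natural method should give up in order to avoid the paradox: reducibility by Condorcet tournaments, or the long tournament property. By Theorem~\ref{thm:main}, it has to give up reducibility.

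\end{document}
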